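# The price of learning the geometry in adaptive and model-based optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent and its model-based extensions work well when their divergence suits the problem. We ask how closely a method that knows only its compact convex domain $\mathcal X\subset\mathbb R^n$ can match the regret guarantee of the best divergence chosen in hindsight. For Mahalanobis divergences we determine the answer up to a factor $\sqrt{\log n}$. An explicit method with no tuning parameters loses a factor of at most $2n^{1/4}$ on every domain, and on some domains every method loses $\Omega(n^{1/4}/\sqrt{\log n})$ at every horizon beyond $\sqrt n\log n$. A second method, for which we make no efficiency claim, competes with all strongly convex mirror maps simultaneously, at a factor $O(n^{1/3})$. Both upper bounds transfer to stochastic optimization. There we show that the worst-case loss is at least $n^{1/6}$ up to logarithms, even for interpolation problems and methods that take exact proximal steps over $\mathcal X$ with arbitrary divergences.

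## 1 Introduction

Consider the stochastic convex problem

$$\text{minimize}\;\; F(x)=\mathbb E_P[f(x;S)]\quad\text{subject to}\;\; x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex and each $f(\cdot;s)$ is convex. Asi and Duchi [1] study iterations that draw a sample $S_i$, form a model $f_{x_i}(\cdot;S_i)$ of its loss, and set

$$x_{i+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_{x_i}(x;S_i)+\frac1{\alpha_i}D_h(x,x_i)\Big\}, \tag{2}$$

with $D_h$ the Bregman divergence of $h$. Their theory and experiments suggest a division of labor: accurate models make the stepsize easy to choose, while the divergence determines the best attainable speed.

This leaves the user to choose the divergence, and the right choice depends on gradients not yet seen. AdaGrad [6, 12] automates the choice on special domains, such as boxes. McMahan and Streeter [12] raise the problem of doing so on arbitrary domains and for richer families of regularizers. We study both questions, and also whether better models can substitute for knowing the geometry.

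### 1.1 Approach and Contribution

The *price* of a method is the worst-case ratio of its regret to the standard regret bound of iteration (2), with the divergence and stepsize optimized for the gradients the method observed. Gradient descent in John's position has price $O(\sqrt n)$ on every domain. We show that this can always be improved polynomially, and that a polynomial price is unavoidable.

| Setting | Competing divergences | Upper bound, every domain | Lower bound, some domain and horizon |
|---|---|---|---|
| Regret | Mahalanobis | $2n^{1/4}$ | $c\,n^{1/4}/\sqrt{\log n}$ |
| Regret | all strongly convex | $Cn^{1/3}$ | $c\,n^{1/4}/\sqrt{\log n}$ |
| Problem (1) | Mahalanobis | $2n^{1/4}$ | $c\,n^{1/6}/\log^{7/6}n$ |

The upper bounds hold for every convex lower model that is tight at the current point. The last lower bound allows exact models and concerns losses with a common minimizer. Thus, on general domains, model accuracy cannot remove the cost of not knowing the divergence.

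The upper bounds rest on one observation. If *some* divergence makes the gradients small, then, in coordinates depending only on $\mathcal X$, few directions can carry large gradients, and a quadratic correction handles those directions. The lower bounds use a domain built from a tree. Each branch has an excellent Mahalanobis divergence, but a method can discover the branch only one level at a time.

### 1.2 Related work

Duchi, Hazan and Singer [6] and McMahan and Streeter [12] introduced adaptive Mahalanobis divergences. The latter define the competitive ratio we study, and bound it by a constant for diagonal matrices on boxes and certain norm balls. Later analyses treat structured families of preconditioners [8, 18]. When both the domain and a set containing the gradients are known, Srebro, Sridharan and Tewari [14] show that some mirror map is nearly optimal. Cheng, Levy and Duchi [4] study when a diagonal quadratic suffices. Carmon and Hinder [3] study the price of unknown scalar parameters in a known geometry.

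Two works are closest to ours. Cutkosky [5] obtains regret $\widetilde O\big((u^TG^{1/2}u\cdot\operatorname{tr}G^{1/2})^{1/2}\big)$ against $u$, where $G=\sum_i g_ig_i^T$. A bound of this form, combined with our Lemma 2.1(a), also gives the exponent $1/4$ up to logarithms. What Theorem 1 adds is that lemma and a method that accepts any model and loses no logarithm.

Foster, Rakhlin and Sridharan [7] compete with the empirical Rademacher complexity of the gradients, at a cost governed by the unconditional martingale difference (UMD) constant of the norm. This constant is small for many classical norms, but the general estimate is $\sqrt n$. Their necessity result concerns a smaller benchmark than ours, so it does not imply our lower bounds.

Our quadratic corrections follow the online Newton step [9] and MetaGrad [15]. The second method uses exponential weights with a constraint on the mean [10], and starts from an entropic barrier [2]. The lower bounds combine the classical gap between online and statistical learning of thresholds [11] with a random embedding. The last one uses Nemirovski's offsets [13], and a truncation argument for proximal oracles similar to that of Woodworth and Srebro [17].

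**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|x\|_H^2=x^THx$. Let $K=\mathcal X-\mathcal X$, and let $w(g)=\max_{z\in K}\langle g,z\rangle$ be the width of $\mathcal X$ along $g$. The letters $c,C$ denote positive numerical constants that may change between occurrences. In the upper bounds we assume that $\mathcal X$ has nonempty interior; otherwise one works in its affine hull.

## 2 Models and divergences

**Models.** We use the following conditions from the framework of [1].

(C.i) The function $f_x(\cdot;s):\mathbb R^n\to\mathbb R$ is convex.

(C.ii) We have $f_x(\cdot;s)\le f(\cdot;s)$, with equality at $x$.

The linear, truncated, bundle and exact models all qualify. At step $i$ we take $g_i\in\partial f_{x_i}(x_i;s_i)$, which is also a subgradient of $f(\cdot;s_i)$ at $x_i$. For an arbitrary sequence $s_1,\dots,s_k$, the regret is

$$\mathrm{Reg}_k=\max_{u\in\mathcal X}\sum_{i=1}^k\big[f(x_i;s_i)-f(u;s_i)\big].$$

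**Mahalanobis divergences.** For $H\succ0$, let $R_H=\max_{z\in K}\|z\|_H$. Optimizing the usual regret bound over the stepsize and over $H$ gives

$$Q_k=\inf_{H\succ0}R_H\Big(\sum_{i=1}^k\|g_i\|_{H^{-1}}^2\Big)^{1/2}.$$

**General divergences.** Let $h$ range over continuous functions on $\mathcal X$ that are 1-strongly convex for some norm $\|\cdot\|_h$, with dual norm $\|\cdot\|_{h^*}$. Write $\Delta_h=\max_{\mathcal X}h-\min_{\mathcal X}h$. The optimized mirror descent bound is

$$B_k=\inf_h\Big(2\Delta_h\sum_{i=1}^k\|g_i\|_{h^*}^2\Big)^{1/2}.$$

This family includes the entropic and $p$-norm divergences. Taking $h=\frac12\|\cdot-x_1\|_H^2$ shows that $B_k\le Q_k$.

We compare these benchmarks with three observable quantities:

$$G_k=\sum_{i\le k}g_ig_i^T,\qquad V_k=\sum_{i\le k}w(g_i)^2,\qquad W_k=\mathbb E_\xi\,w\Big(\sum_{i\le k}\xi_ig_i\Big),$$

where the $\xi_i$ are independent standard Gaussians. Let $A$ maximize $\det A$ subject to $A\succ0$ and $R_A\le1$. Thus $\{z:\|z\|_A\le1\}$ is the Löwner ellipsoid of $K$.

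**Lemma 2.1.** *For every sequence $g_1,\dots,g_k$:*

*(a) $\sqrt{V_k}\le Q_k$ and $\operatorname{tr}\big[(A^{-1/2}G_kA^{-1/2})^{1/2}\big]\le\sqrt n\,Q_k$.*

*(b) $\sqrt{V_k}+W_k\le4B_k$.*

**Example 1** (standard guarantees)**:** On the cube $[-1,1]^n$, let every $g_i$ be the first basis vector. Then $Q_k=2\sqrt k$, while the Euclidean guarantee is $2\sqrt{nk}$. On the Euclidean unit ball, let the $g_i$ cycle evenly through an orthonormal basis. Then $Q_k=2\sqrt k$, while AdaGrad's guarantee is of order $\operatorname{tr}G_k^{1/2}=\sqrt{nk}$. $\diamond$

## 3 Convergence with learned divergences

### 3.1 Competing with every Mahalanobis divergence

Start at any $x_1\in\mathcal X$ with $H_0=0$, and skip steps with $g_i=0$. At the other steps, set

$$\begin{aligned}H_i&=H_{i-1}+\frac{n^{1/4}}{2\sqrt{V_i}}\big(w(g_i)^2A+g_ig_i^T\big),\\ x_{i+1}&=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_{x_i}(x;s_i)+\frac12\|x-x_i\|_{H_i}^2\Big\}.\end{aligned}\tag{3}$$

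The method is affine invariant. It needs no stepsize, Lipschitz constant or horizon.

**Theorem 1.** *For every compact convex $\mathcal X$, every sequence of convex losses, and any models satisfying (C.i)–(C.ii), iteration (3) satisfies*

$$\mathrm{Reg}_k\le\min\{\sqrt k,\;2n^{1/4}\}\,Q_k\qquad\text{for all }k.$$

### 3.2 Competing with every divergence

For general divergences we replace the ellipsoid by a dilation of $K$ itself. Let $r=n^{1/3}$, and let $\pi$ be the uniform distribution on

$$\mathcal Y=x_1+(r+1)K.$$

Let $c_0$ be the numerical constant of Lemma 6.1. The method maintains a log-concave distribution $\nu_i$ on $\mathcal Y$ with mean $x_i$, starting from $\pi$. Given $\eta>0$, a step has three parts.

1. Form the distribution $d\widetilde\nu_i(y)\propto\exp(-c_0\eta^2\langle g_i,y-x_i\rangle^2)\,d\nu_i(y)$. Let $h_i$ be the convex conjugate of its log moment generating function.
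2. Set $x_{i+1}=\operatorname{argmin}_{x\in\mathcal X}\{f_{x_i}(x;s_i)+h_i(x)/\eta\}$.
3. Let $\nu_{i+1}$ be the exponential tilt of $\widetilde\nu_i$ with mean $x_{i+1}$.

The function $h_i$ is its own Bregman divergence from the mean of $\widetilde\nu_i$. Part 2 is therefore a step of the form (2), centered at that mean.

We choose $\eta$ by doubling. Skip steps with $g_i=0$, and let $j_i=\lceil\log_2(\sqrt{V_i}+W_i)\rceil$, computed from all gradients so far. Whenever $j_i$ takes a new value, replace the step by the reset $x_{i+1}=x_1$, $\nu_{i+1}=\pi$, $\eta=r2^{-j_i}$.

**Theorem 2.** *Under the conditions of Theorem 1, this method satisfies*

$$\mathrm{Reg}_k\le Cn^{1/3}\big(\sqrt{V_k}+W_k\big)\le4Cn^{1/3}B_k\qquad\text{for all }k.$$

### 3.3 Stochastic optimization

Let $M_H^2$ and $M_h^2$ be the suprema of $\mathbb E\|f'(x;S)\|_{H^{-1}}^2$ and $\mathbb E\|f'(x;S)\|_{h^*}^2$, respectively, over $x\in\mathcal X$ and measurable choices of subgradients.

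**Corollary 3.1.** *Let the samples be i.i.d., let $x^\star$ solve problem (1), and let $\overline x_k=\frac1k\sum_{i\le k}x_i$. The methods of Theorems 1 and 2 satisfy, respectively,*

$$\mathbb E F(\overline x_k)-F(x^\star)\le\frac{2n^{1/4}}{\sqrt k}\inf_HR_HM_H,\qquad \mathbb E F(\overline x_k)-F(x^\star)\le\frac{Cn^{1/3}}{\sqrt k}\inf_h\sqrt{\Delta_h}\,M_h.$$

Indeed, $k(\mathbb EF(\overline x_k)-F(x^\star))\le\mathbb E\,\mathrm{Reg}_k$. Fixing $H$ or $h$ and applying Jensen's inequality gives the two bounds. Up to the dimension factors, these are the usual guarantees for iteration (2) (cf. [1, Prop. 2]) with the best divergence and stepsize.

## 4 Limits on learning the divergence

### 4.1 The fourth root is necessary

**Theorem 3.** *For all sufficiently large $n$ and all $k\ge1$, there is a polytope $\mathcal X\subset\mathbb R^n$ with the following property. For every online method, possibly randomized, there is a fixed sequence of $k$ linear losses with $Q_k>0$ and*

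$$\mathbb E\,\mathrm{Reg}_k\ge c\min\Big\{\frac{\sqrt k}{\log n},\frac{n^{1/4}}{\sqrt{\log n}}\Big\}Q_k.$$

*One polytope serves for all $k\ge\sqrt n\log n$.*

The method may know the polytope and use unlimited computation. Since $B_k\le Q_k$, the bound also holds with $B_k$ in place of $Q_k$.

### 4.2 Exact models on easy problems

One might hope that the obstruction disappears for i.i.d. samples, exact models, or the *easy* problems of [1], whose losses share a minimizer. A polynomial price remains even when all three hold.

In a *model call*, a method chooses $s$ and any proper lower semicontinuous $\varphi:\mathcal X\to\mathbb R\cup\{+\infty\}$. It receives the lexicographically first minimizer $x$ of $f(\cdot;s)+\varphi$ over $\mathcal X$, together with $f(x;s)$ and $\partial f(x;s)$. One call implements an exact proximal step with any adaptively chosen divergence. Taking $\varphi$ to be the indicator of a point gives a subgradient query.

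**Theorem 4.** *Let $n$ be sufficiently large and $1\le k\le c(n/\log n)^{1/3}$. There are a polytope $\mathcal X\subset\mathbb R^n$ and a finite family of problems (1), with $P$ uniform on two samples, such that:*

*(a) In each problem, the losses are nonnegative and vanish at a common point of $\mathcal X$.*

*(b) Each problem has an $H\succ0$ with $R_HM_H\le C\log(2k)$.*

*(c) Every randomized method that makes $k$ model calls and returns $\widehat x\in\mathcal X$ has $\mathbb EF(\widehat x)\ge1/8$ on some problem in the family.*

By (b), the linear model with the right divergence has error $O(\log(2k)/\sqrt k)$. By (c), exact models without that divergence have constant error. At the largest permitted $k$, the ratio is $\Omega(n^{1/6}/\log^{7/6}n)$.

## 5 Discussion

Theorems 1 and 3 settle the exponent for regret against Mahalanobis divergences. Two exponents remain undetermined. For regret against all divergences, the exponent lies between $1/4$ and $1/3$. For i.i.d. problems and Mahalanobis divergences, it lies between $1/6$ and $1/4$. The hard domains have superpolynomially many vertices, and the price can be much smaller on particular domains.

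Our results concern information rather than running time. Iteration (3) requires the Löwner ellipsoid once, and then two linear optimizations and one model step per iteration. The second method requires integrals against log-concave distributions.

## References

[1] Asi, H. and Duchi, J. C. (2019). Modeling simple structures and geometry for better stochastic optimization algorithms. *AISTATS*.

[2] Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.

[3] Carmon, Y. and Hinder, O. (2024). The price of adaptivity in stochastic convex optimization. *arXiv:2402.10898*.

[4] Cheng, C., Levy, D., and Duchi, J. C. Geometry, computation, and optimality in stochastic optimization. *arXiv:1909.10455*.

[5] Cutkosky, A. (2020). Better full-matrix regret via parameter-free online learning. *NeurIPS*.

[6] Duchi, J. C., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159.

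[7] Foster, D. J., Rakhlin, A., and Sridharan, K. (2017). ZigZag: A new approach to adaptive online learning. *COLT*.

[8] Gupta, V., Koren, T., and Singer, Y. (2017). A unified approach to adaptive regularization in online and stochastic optimization. *arXiv:1706.06569*.

[9] Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192.

[10] van der Hoeven, D., van Erven, T., and Kotłowski, W. (2018). The many faces of exponential weights in online learning. *COLT*.

[11] Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*, 2:285–318.

[12] McMahan, H. B. and Streeter, M. (2010). Adaptive bound optimization for online convex optimization. *COLT*.

[13] Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463.

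[14] Srebro, N., Sridharan, K., and Tewari, A. (2011). On the universality of online mirror descent. *NeurIPS*.

[15] van Erven, T. and Koolen, W. M. (2016). MetaGrad: Multiple learning rates in online learning. *NeurIPS*.

[16] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[17] Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

[18] Xie, S., Wang, T., Reddi, S., Kumar, S., and Li, Z. (2025). Structured preconditioners in adaptive optimization: A unified analysis. *ICML*.

## 6 Proofs of results from Sections 2 and 3

### 6.1 Proof of Lemma 2.1

**Part (a).** The first inequality follows from $w(g)\le R_H\|g\|_{H^{-1}}$.

For the second, change coordinates so that $A=I$. Let $H\succ0$ satisfy $R_H=1$. The matrices $(1-t)I+tH$, $t\in[0,1]$, are feasible in the definition of $A$. The derivative of their log determinant at $t=0$ is therefore nonpositive, which says that $\operatorname{tr}H\le n$. By Cauchy–Schwarz,

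$$\operatorname{tr}G_k^{1/2}\le(\operatorname{tr}H)^{1/2}(\operatorname{tr}H^{-1}G_k)^{1/2}\le\sqrt n\Big(\sum_i\|g_i\|_{H^{-1}}^2\Big)^{1/2}.$$

Take the infimum over $H$.

**Part (b).** Fix $h$, normalized so that $\min_{\mathcal X}h=0$, and let $\sigma^2=\sum_i\|g_i\|_{h^*}^2$. Strong convexity at the midpoint of $x,y\in\mathcal X$ gives $\|x-y\|_h^2\le8\Delta_h$. Hence $\sqrt{V_k}\le2\sigma\sqrt{2\Delta_h}$.

The function $h^*(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-h(x)\}$ is 1-smooth for $\|\cdot\|_{h^*}$ and vanishes at $0$. Adding the independent centered terms one at a time gives $\mathbb Eh^*(\alpha\sum_i\xi_ig_i)\le\alpha^2\sigma^2/2$. Thus

$$W_k=2\,\mathbb E\max_{x\in\mathcal X}\Big\langle\sum_i\xi_ig_i,x\Big\rangle\le2\inf_{\alpha>0}\Big\{\frac{\Delta_h}\alpha+\frac{\alpha\sigma^2}2\Big\}=2\sigma\sqrt{2\Delta_h}.$$

Add the two bounds and take the infimum over $h$. □

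### 6.2 Proof of Theorem 1

Convexity gives $\mathrm{Reg}_k\le\sum_iw(g_i)\le\sqrt{kV_k}\le\sqrt k\,Q_k$.

For the other bound, take coordinates with $A=I$. Steps with $g_i=0$ have nonpositive regret, so we discard them. Fix $u\in\mathcal X$ and suppress $s_i$. Strong convexity of the subproblem in (3) gives

$$f_{x_i}(x_{i+1})+\tfrac12\|x_{i+1}-x_i\|_{H_i}^2+\tfrac12\|u-x_{i+1}\|_{H_i}^2\le f_{x_i}(u)+\tfrac12\|u-x_i\|_{H_i}^2.$$

The model conditions give

$$f_{x_i}(u)\le f(u),\qquad f_{x_i}(x_{i+1})\ge f(x_i)+\langle g_i,x_{i+1}-x_i\rangle. \tag{4}$$

Applying Young's inequality and summing, as in [1, Prop. 3], we obtain

$$\sum_i[f(x_i;s_i)-f(u;s_i)]\le\frac12\sum_i\|u-x_i\|_{H_i-H_{i-1}}^2+\frac12\sum_i\|g_i\|_{H_i^{-1}}^2. \tag{5}$$

We have $|u-x_i|\le1$ and $|\langle g_i,u-x_i\rangle|\le w(g_i)$. So the first term in (5) is at most

$$\frac{n^{1/4}}2\sum_i\frac{w(g_i)^2}{\sqrt{V_i}}\le n^{1/4}\sqrt{V_k}.$$

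Because $V_i$ is nondecreasing,

$$H_i\succeq\frac{n^{1/4}}{2\sqrt{V_i}}(V_iI+G_i).$$

Each eigenvalue $\lambda$ of $G_i$ satisfies $V_i+\lambda\ge2\sqrt{V_i\lambda}$, and $g_i$ lies in the range of $G_i$. Taking the inverse of $G_i$ on that range, we get

$$\frac12\|g_i\|_{H_i^{-1}}^2\le\frac{g_i^TG_i^{-1/2}g_i}{2n^{1/4}}\le\frac{\operatorname{tr}G_i^{1/2}-\operatorname{tr}G_{i-1}^{1/2}}{n^{1/4}}.$$

The last step is concavity of $G\mapsto\operatorname{tr}G^{1/2}$, as in [6]. Therefore

$$\mathrm{Reg}_k\le n^{1/4}\sqrt{V_k}+n^{-1/4}\operatorname{tr}G_k^{1/2},$$

and Lemma 2.1(a) bounds each term by $n^{1/4}Q_k$. □

### 6.3 Proof of Theorem 2

We use three classical facts.

- **Prékopa.** Marginals of log-concave functions are log-concave.
- **Borell.** A real log-concave variable $Y$ satisfies $\mathbb EY^4\le C(\mathbb EY^2)^2$.
- **Sudakov** [16, Ch. 7]. A set $T\subset\mathbb R^m$ with Gaussian width $\ell(T)=\mathbb E\sup_{a\in T}\langle\xi,a\rangle$ can be covered by at most $\exp(C\ell(T)^2/\delta^2)$ Euclidean balls of radius $\delta$.

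The first lemma lets us work on the enlarged body $\mathcal Y$ without restricting the stepsize.

**Lemma 6.1.** *There is a numerical $c_0$ such that $\mathbb E\exp(-Z-c_0Z^2)\le1$ for every centered log-concave real variable $Z$.*

**Proof** Put $\epsilon=c_0^{-1/2}\le1$, $Y=Z/\epsilon$ and $\sigma^2=\mathbb EY^2$. Then

$$\mathbb Ee^{-Z-c_0Z^2}=1-\mathbb E[1-e^{-Y^2}]+\mathbb E\psi(Y),\qquad\psi(y)=(e^{-\epsilon y}-1)e^{-y^2}.$$

We have $\psi(0)=0$ and $|\psi|,|\psi''|\le C\epsilon$ on $\mathbb R$. Since $Y$ is centered, $\mathbb E\psi(Y)\le C\epsilon\min\{1,\sigma^2\}$.

Borell's bound and the Paley–Zygmund inequality give $\mathbb P(Y^2\ge\sigma^2/2)\ge c$. Hence $\mathbb E[1-e^{-Y^2}]\ge c\min\{1,\sigma^2\}$. The claim follows for a sufficiently small numerical $\epsilon$. □

**Lemma 6.2.** *Let $z$ be uniform on a convex body $D=-D$, and let $\Gamma$ be a linear map. Then $\mathbb Ee^{-|\Gamma z|^2}\ge e^{-C\ell(\Gamma D)}$.*

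**Proof** The function $\phi(a)=\mathbb Ee^{-|\Gamma z-a|^2}$ is even and log-concave, so it is largest at $0$. We may assume that $\ell=\ell(\Gamma D)>0$. Cover $\Gamma D$ by at most $e^{C\ell}$ balls of radius $\sqrt\ell$. One of them, with center $a$, contains $\Gamma z$ with probability at least $e^{-C\ell}$. Then $\phi(0)\ge\phi(a)\ge e^{-(C+1)\ell}$. □

**One step.** The distribution $\widetilde\nu_i$ has a positive log-concave density on $\mathcal Y$, and $\mathcal X$ lies in the interior of $\mathcal Y$. By standard exponential family duality, $h_i$ is differentiable there, and $\theta=\nabla h_i(x_{i+1})$ is the parameter of the tilt with mean $x_{i+1}$. So the step is well defined and preserves log-concavity. With $Z(y)=\eta\langle g_i,y-x_i\rangle$,

$$\log\frac{d\nu_{i+1}}{d\nu_i}(y)=\langle\theta,y\rangle-c_0Z(y)^2+\text{const}.$$

Let $\mu$ have a bounded density on $\mathcal Y$ and mean $u\in\mathcal X$. Integrating this identity against $\mu-\nu_{i+1}$ gives

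$$\begin{aligned}&\mathrm{KL}(\mu\|\nu_i)-\mathrm{KL}(\mu\|\nu_{i+1})+c_0\mathbb E_\mu Z^2\\&\qquad=\langle\theta,u-x_{i+1}\rangle+c_0\mathbb E_{\nu_{i+1}}Z^2+\mathrm{KL}(\nu_{i+1}\|\nu_i).\end{aligned}$$

Optimality of $x_{i+1}$ and the inequalities (4) give

$$\langle\theta,u-x_{i+1}\rangle\ge\eta[f_{x_i}(x_{i+1})-f_{x_i}(u)]\ge\eta[f(x_i)-f(u)]+\mathbb E_{\nu_{i+1}}Z.$$

Under $\nu_i$, the variable $Z$ is centered and log-concave. The Gibbs variational inequality and Lemma 6.1 then give

$$\mathbb E_{\nu_{i+1}}[Z+c_0Z^2]+\mathrm{KL}(\nu_{i+1}\|\nu_i)\ge-\log\mathbb E_{\nu_i}e^{-Z-c_0Z^2}\ge0.$$

Combining the last three displays,

$$\eta[f(x_i;s_i)-f(u;s_i)]\le\mathrm{KL}(\mu\|\nu_i)-\mathrm{KL}(\mu\|\nu_{i+1})+c_0\eta^2\mathbb E_\mu\langle g_i,y-x_i\rangle^2. \tag{6}$$

**One epoch.** Let $I$ be the set of non-reset steps $i\le k$ with $j_i=j$. Define $G_I,V_I,W_I$ using only these gradients. Adding independent centered terms increases the expectation of a norm. Hence $j_i$ is nondecreasing, and $\sqrt{V_I},W_I\le2^j$.

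Inequality (6) holds pathwise, so we may choose $\mu$ in hindsight. Let $\mu$ be the law of $u+z$, where $z$ has density proportional to $\exp(-c_0\eta^2z^TG_Iz)$ on $rK$. It has mean $u$ by symmetry, and $u+rK\subset\mathcal Y$. Moreover,

$$\sum_{i\in I}\mathbb E_\mu\langle g_i,y-x_i\rangle^2\le V_I+\mathbb E\,z^TG_Iz.$$

A direct computation, followed by Lemma 6.2 with $\Gamma z=(\sqrt{c_0}\,\eta\langle g_i,z\rangle)_{i\in I}$, gives

$$\begin{aligned}\mathrm{KL}(\mu\|\pi)+c_0\eta^2\mathbb E\,z^TG_Iz&=n\log\frac{r+1}r-\log\mathbb E_{z\sim\mathrm{Unif}(rK)}e^{-|\Gamma z|^2}\\&\le\frac nr+C\eta rW_I.\end{aligned}$$

Sum (6) over $I$, and use $\eta=r2^{-j}$ and $n=r^3$:

$$\sum_{i\in I}[f(x_i;s_i)-f(u;s_i)]\le\frac n{r\eta}+c_0\eta V_I+CrW_I\le Cr2^j.$$

The reset step that opens the epoch contributes at most $w(g_i)\le2^j$. Summing over $j\le j_k$ gives $\mathrm{Reg}_k\le Cr(\sqrt{V_k}+W_k)$. Lemma 2.1(b) completes the proof. □

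## 7 Proofs of the lower bounds

### 7.1 Trees and their divergences

For a matrix $M$, let $\gamma_2(M)$ be the least value of $\max_t|p_t|\cdot\max_\omega|q_\omega|$ over factorizations $M_{t\omega}=\langle p_t,q_\omega\rangle$. This is the standard factorization norm. It is subadditive, and it does not increase when rows or columns are repeated or set to zero.

**Lemma 7.1.** *Let $\mathcal X$ be the convex hull of finitely many points $x_\omega$. If the matrix $(\langle g_t,x_\omega\rangle)_{t,\omega}$ has $\gamma_2$ norm at most $\gamma$, where $\gamma>0$, then some $H\succ0$ satisfies $R_H\le3\gamma$ and $\|g_t\|_{H^{-1}}\le1$ for all $t$.*

**Proof** Take a factorization with $|p_t|\le1$ and $|q_\omega|\le\gamma$. Append the $t$th basis vector to $p_t$ and divide by $\sqrt2$. Pad $q_\omega$ with zeros and multiply by $\sqrt2$. The matrix $U$ with the new rows $p_t$ has full row rank, and its rows still have norm at most 1.

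Let $\Gamma$ have rows $g_t$, and put $T=U^\dagger\Gamma$. Then $UT=\Gamma$, so $|\langle g_t,z\rangle|\le|Tz|$ for all $z$. Also $|Tx_\omega|=|U^\dagger Uq_\omega|\le\sqrt2\gamma$. Take $H=T^TT+\epsilon I$ with $\epsilon>0$ small. □

We also need the classical dyadic factorization of thresholds:

$$\gamma_2\big((\mathbf 1\{t\le j\})_{1\le t\le L,\;0\le j\le L}\big)\le\Lambda:=1+\log_2L. \tag{7}$$

To see this, index coordinates by dyadic intervals of length at most $L$. Let $p_t$ indicate the intervals containing $t$, and let $q_j$ indicate those in the dyadic partition of $\{1,\dots,j\}$. Each vector has at most $\Lambda$ ones.

**The domain.** Take the complete $b$-ary tree of depth $L$. Give each non-root node $v$ an independent vector $e_v\sim\mathsf N(0,I/n)$. For a branch $\omega=(v_1,\dots,v_L)$, put

$$x_\omega=\sum_{t=1}^Le_{v_t},\qquad\mathcal X=\operatorname{conv}\{x_\omega\}.$$

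Let $N(\omega)$ consist of the nodes of $\omega$, together with their siblings if $b=2$.

**Lemma 7.2.** *Let $\delta=C\sqrt{L\log b/n}$, and suppose $\delta\le1$. With probability at least $3/4$, all branches $\omega,\omega'$ satisfy $|x_\omega|^2\le2L$ and*

$$\langle e_v,x_{\omega'}\rangle=\mathbf 1\{v\in\omega'\}+\zeta_v(\omega'),\qquad\sum_{v\in N(\omega)}\zeta_v(\omega')^2\le\delta^2L. \tag{8}$$

**Proof** For $m\le n$, the singular values of an $n\times m$ standard Gaussian matrix lie in $\sqrt n\pm C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ [16, Ch. 4]. Apply this to the matrix $E$ whose columns are the at most $3L$ vectors indexed by $N(\omega)\cup\omega'$. A union bound over the $b^{2L}$ pairs gives $\|E^TE-I\|_{\rm op}\le\delta$ for every pair. Applying $E^TE-I$ to the indicator vector of $\omega'$, which has norm $\sqrt L$, gives both claims. □

### 7.2 Proof of Theorem 3

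Take $b=2$ and $L=\min\{k,\lfloor\sqrt n\log n\rfloor\}$. For large $n$, we have $\delta\le1/4$. Fix vectors satisfying Lemma 7.2. Let $m$ be the largest odd integer not exceeding $k/L$, so that $m\ge k/(3L)$.

**The losses.** We use $L$ phases of $m$ steps each, followed by zero losses. Begin at the root. In phase $t$, let $v^+,v^-$ be the children of the current node, and use the linear losses with gradients

$$g_i=-\varepsilon_i(e_{v^+}-e_{v^-}),$$

where the $\varepsilon_i$ are independent uniform signs. Let $Z_t\ne0$ be the sum of the signs in the phase, and move to the child indexed by the sign of $Z_t$. This defines a branch $\omega$. Let $d_t$ be the vector of its $t$th node minus that of the sibling. The gradients of phase $t$ are $\pm d_t$, and they sum to $-|Z_t|d_t$.

**Every method has large regret.** Each $\varepsilon_i$ is independent of $x_i$ and of the current node, so $\mathbb E\langle g_i,x_i\rangle=0$. The magnitudes $|Z_t|$ are independent of $\omega$, and $\mathbb E|Z_t|\ge c\sqrt m$. By (8) and Cauchy–Schwarz,

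$$\sum_t\langle d_t,x_\omega\rangle\ge L-\sqrt{2L}\,\delta\sqrt L\ge L/2.$$

Comparing with $u=x_\omega$ gives

$$\mathbb E\,\mathrm{Reg}_k\ge\mathbb E\sum_t|Z_t|\langle d_t,x_\omega\rangle\ge c\sqrt{kL}.$$

The losses do not depend on the method's actions. Hence some fixed sign sequence attains this bound in expectation over the method's randomness.

**Every sequence has a good divergence.** Fix $\omega$, and suppose $\omega'$ shares exactly its first $j$ nodes with $\omega$. By (8),

$$\langle d_t,x_{\omega'}\rangle=2\cdot\mathbf 1\{t\le j\}-\mathbf 1\{t\le j+1\}+\rho_t(\omega'),\qquad|\rho(\omega')|\le\delta\sqrt{2L}.$$

A matrix whose columns have norm at most $a$ has $\gamma_2$ norm at most $a$. By (7), the displayed matrix therefore has $\gamma_2$ norm at most

$$3\Lambda+\delta\sqrt{2L}\le3\Lambda+CL/\sqrt n\le C\log n.$$

Lemma 7.1 gives $Q_k\le C\sqrt k\log n$ for every sign sequence. For the sequence fixed above, $Q_k>0$, because every method has $\mathrm{Reg}_k\le\sqrt kQ_k$. The ratio of expected regret to $Q_k$ is at least $c\sqrt L/\log n$, as claimed. □

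### 7.3 Proof of Theorem 4

Take $L=2k+2$, $b=n^3$ and $\tau=1/(8L)$. If the constant in the restriction on $k$ is small enough, then $\delta L\le1/8$ and $256L^3\log n\le n$.

We first show that the vectors can be chosen to satisfy Lemma 7.2 and the following property:

$$\frac1b\,\#\{\text{children }v\text{ of }a:\ |\langle e_v,x\rangle|\ge\tau\}\le\frac Cn\quad\text{for all internal nodes }a\text{ and all }|x|^2\le2L. \tag{9}$$

For fixed $x$, the Gaussian probability of the event in (9) is at most $2e^{-n\tau^2/(4L)}\le2/n$. The event is a union of two halfspaces, and halfspaces in $\mathbb R^n$ have VC dimension $n+1$.

By the VC bound [16, Ch. 8] and the bounded differences inequality, with probability at least $1-e^{-t}$ the empirical measure of $b$ samples is within $C\sqrt{(n+t)/b}$ of the true measure on all halfspaces. Take $t=L\log b+2\le n$, and apply a union bound over the at most $b^L$ internal nodes. This gives (9) with probability greater than $3/4$. Fix vectors with both properties.

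**The problems.** For a branch $\omega=(v_1,\dots,v_L)$, let $\theta_t=\sum_{l\le t}(-1)^le_{v_l}$. With $t$ ranging over $\{1,\dots,L\}$, define

$$\begin{aligned}f(x;1)&=\Big[\max_{t\text{ odd}}\big\{\langle\theta_t,x\rangle+\tfrac78-t\tau\big\}\Big]_+,\\ f(x;2)&=\Big[\max_{t\text{ even}}\big\{-\langle\theta_t,x\rangle-\tfrac18-t\tau\big\}\Big]_+.\end{aligned}$$

If $\omega'$ shares exactly $j$ nodes with $\omega$, then (8) gives

$$\langle\theta_t,x_{\omega'}\rangle=-\mathbf 1\{\min(t,j)\text{ is odd}\}+\sum_{l\le t}(-1)^l\zeta_{v_l}(\omega'). \tag{10}$$

The last sum is an inner product of two vectors with norms at most $\sqrt L$ and $\delta\sqrt L$. Both its absolute value and its $\gamma_2$ norm as a matrix in $(t,\omega')$ are thus at most $1/8$.

**Part (a).** Taking $\omega'=\omega$ in (10) shows that both losses vanish at $x_\omega$.

**Part (b).** We have

$$\mathbf 1\{\min(t,j)\text{ odd}\}=\mathbf 1\{t\text{ odd}\}\mathbf 1\{t\le j\}+\mathbf 1\{j\text{ odd}\}\big(1-\mathbf 1\{t\le j\}\big).$$

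By (7), the matrix (10) has $\gamma_2$ norm at most $2\Lambda+2$. All subgradients of the losses lie in $\operatorname{conv}\{\pm\theta_t\}$. Lemma 7.1 gives $H$ with $M_H\le1$ and $R_H\le C\log(2k)$.

**Part (c).** Draw $\omega$ uniformly and fix the method's internal randomness. Consider a simulated run in which call $i$ is answered using only the affine pieces with $t\le t_i$. Here $t_i\in\{2i-1,2i\}$ has the parity of the requested loss, and we retain the positive part. Let $y_i$ be the point returned and $\widehat y$ the final output.

By induction, request $i$ depends only on $v_1,\dots,v_{2i-2}$, and its answer depends only on $v_1,\dots,v_{t_i}$. The output depends only on $v_1,\dots,v_{L-2}$. Given its predecessors, each $v_l$ is a uniform child of $v_{l-1}$. By (9) and a union bound, with probability at least $1-CL^2/n\ge1/2$,

$$|\langle e_{v_l},y_i\rangle|<\tau\ \text{ for all }i\le k,\ l>t_i,\qquad\text{and}\qquad|\langle e_{v_L},\widehat y\rangle|<\tau. \tag{11}$$

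On this event, $|\langle\theta_t-\theta_{t_i},y_i\rangle|<(t-t_i)\tau$ for $t>t_i$. Every omitted piece is therefore strictly below piece $t_i$ at $y_i$. So the full and simulated losses agree near $y_i$, and have the same value and subdifferential there.

The full loss dominates the simulated loss everywhere. Hence $y_i$ also minimizes the full subproblem, and every minimizer of the full subproblem minimizes the simulated one. In particular, $y_i$ remains lexicographically first. By induction on $i$, the real and simulated runs coincide on the event (11), so $\widehat x=\widehat y$.

Finally, the pieces $t=L-1$ and $t=L$ give

$$f(\widehat x;1)+f(\widehat x;2)\ge\tfrac34-(2L-1)\tau-\langle e_{v_L},\widehat x\rangle\ge\tfrac34-2L\tau=\tfrac12.$$

Thus $F(\widehat x)\ge1/4$ with probability at least $1/2$, and $F\ge0$ always. Averaging over the method's randomness, some branch has $\mathbb EF(\widehat x)\ge1/8$. □
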